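# A Tight Logarithmic Approximation for Stochastic Capacity Expansion with Arbitrary Yields

Claude

*Autonomous unpublished manuscript*

*Subject classifications:* Analysis of algorithms: approximation guarantees. Facilities/equipment planning: capacity expansion. Programming: stochastic, integer.

## Abstract

Capacity expansion under uncertainty, with fixed charges, bounded expansions and flexible facilities, leads to a multi-stage stochastic integer program. This paper determines its worst-case approximability up to a constant factor. We assume an explicitly given scenario tree with $N$ nodes, non-negative costs and no inventory. The facility set $\mathcal I$, the product set $\mathcal J$ and the yield rates are arbitrary. We give a randomized polynomial-time algorithm with ratio $O(\log(N(|\mathcal I|+|\mathcal J|)))$. It meets every demand and expansion bound exactly, and the ratio multiplies only the investment cost. Any number of ceilings on operating costs can also be met exactly, which adds the logarithm of their number to the ratio. The logarithmic order is optimal unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Allowing inventory on a branching tree, or an operation with two inputs or two outputs, rules out every polylogarithmic ratio unless $\mathcal{NP}$ has quasi-polynomial algorithms.

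## 1 Introduction

A firm that expands its capacity must choose technologies, sizes and dates before it knows its demand. Fixed charges favor a few large expansions, while limits on what can be acquired in one period force early commitments. A facility can usually make several products, each at its own yield, so capacity added at one facility can relieve a distant shortage through a long chain of reallocations.

Ahmed & Sahinidis (2003) combined these features in a multi-stage stochastic integer program and proposed a heuristic based on its linear programming relaxation. Their analysis concerns random instances with fixed facilities and products and a growing horizon. Huang & Ahmed (2009) and Yu & Shen (2024) gave asymptotically optimal methods for related models in which capacity is bought in unlimited integer units. These results leave open what can be guaranteed on an arbitrary instance of the fixed-charge model.

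Worst-case bounds are known for neighboring problems. Covering integer programs can be approximated within the logarithm of the number of constraints (Kolliopoulos & Young 2005), and multi-stage versions are treated by Byrka & Srinivasan (2018). Eliminating the allocation variables from the capacity model, however, can leave exponentially many constraints. For ordinary network flows, the greedy analysis of Wolsey (1982) gives ratios that are logarithmic in the size and the numerical data (Bar-Ilan, Kortsarz & Peleg 2001, Chuzhoy & Naor 2006, Kortsarz & Nutov 2012).

The closest work with general yields is that of Fleischer (2010) and Li & Khuller (2011), who use submodularity in a single-period problem. In our terms, Li & Khuller obtain the factor $1+\ln(|\mathcal J|/\epsilon)$ while leaving unserved fractions of demand that sum to at most $\epsilon$. Exact feasibility can require an exponentially small $\epsilon$, even when all data are small integers. We know of no earlier polylogarithmic guarantee with general yields and exact feasibility, even for one period.

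In this paper, we give such a guarantee for the full model on an explicit scenario tree. Write $F(x)$ and $G(x)$ for the expected investment and allocation costs of a plan $x$. In randomized polynomial time, we find a feasible plan whose cost is, with high probability, at most

$$\min_{x\text{ feasible}}\Big\{G(x)+O\big(\log(N(|\mathcal I|+|\mathcal J|))\big)\,F(x)\Big\}.$$

The factor does not depend on the yields, demands, bounds or costs. The constants are large, and we make no claim about practical speed.

The algorithm samples expansion plans. If too many samples fail, it combines their dual prices into one covering inequality that every acceptable plan satisfies and that the current fractional plan violates. This construction is the main contribution. Its setting draws on several earlier ideas:

- alternating between rounding and cutting (Carr, Fleischer, Leung & Phillips 2000, An, Singh & Svensson 2017);
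- the lattice structure of network prices (Veinott 1989);
- rescaling and outlier removal for point sets (Forster 2002, Dunagan & Vempala 2004, Diakonikolas, Kane & Tzamos 2021);
- multiplicative reweighting (Brönnimann & Goodrich 1995).

Section 2 states the model. Section 3 describes the algorithm and proves that its inequalities are valid. Section 4 analyzes the sampling and derives the guarantees. Section 5 gives the matching lower bound and identifies the processing networks to which the result extends.

## 2 Problem Statement

Uncertainty over $n$ periods is described by a tree with $N$ nodes. Node $v$ has probability $p_v>0$, so that $\sum_vp_v=n$. The path from the root to $v$, including $v$, is denoted by $\mathcal P(v)$. We index decisions by nodes, which enforces non-anticipativity.

**Parameters** (non-negative rationals):

- $\alpha_{iv},\beta_{iv}$: variable and fixed costs of expanding facility $i\in\mathcal I$ at node $v$;
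- $U_{iv},X_{i0}$: expansion bound and initial capacity;
- $d_{jv}$: demand for product $j\in\mathcal J$;
- $\mu_{ij}>0$ and $\delta_{ijv}$: yield and unit allocation cost, given for the pairs in which $i$ can make $j$.

**Variables:**

- $X_{iv},Y_{iv}$: size and indicator of an expansion;
- $W_{ijv}$: capacity of $i$ allocated to $j$.

Put

$$F=\sum_{v,i}p_v(\alpha_{iv}X_{iv}+\beta_{iv}Y_{iv}),\qquad G_v=\sum_{i,j}\delta_{ijv}W_{ijv},\qquad G=\sum_vp_vG_v.$$

The problem is

$$
\begin{aligned}
\text{(SCAP)}:\quad\min\ &F+G\\
\text{s.t. }&0\le X_{iv}\le U_{iv}Y_{iv},\quad Y_{iv}\in\{0,1\}&&\forall i,v&&(1)\\
&\textstyle\sum_jW_{ijv}\le X_{i0}+\sum_{v'\in\mathcal P(v)}X_{iv'}&&\forall i,v&&(2)\\
&\textstyle\sum_i\mu_{ij}W_{ijv}=d_{jv},\quad W\ge0&&\forall j,v&&(3)\\
&\textstyle\sum_v\psi_{hv}G_v\le\theta_h&&h=1,\dots,k-1.&&(4)
\end{aligned}
$$

The optional *ceilings* (4) have given rational weights $\psi_{hv}\ge0$. They can limit the operating cost at each node, in each period or along each scenario. The case $k=1$ contains the model of Ahmed & Sahinidis (2003). We assume that the instance is feasible and write

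$$\Delta=kN(|\mathcal I|+|\mathcal J|).$$

**Example.** Rounding the LP relaxation gives no bounded ratio. Take one period, unit demand, unit yields and fixed charges only. With two facilities having $(\beta,U)=(1,1)$ and $(m,m^2)$, where $m>1$, the relaxation uses the second. Rounding then costs $m$ times the optimum.

Yields also defeat the greedy rule that maximizes newly served demand per unit cost. Consider a chain of products $0,\dots,2r$, with demand 1 for product 0 and demand 2 for the others. For $t=1,\dots,2r$, an existing facility of unit capacity makes product $t$ at yield 2 or product $t-1$ at yield 4. Passing a shortage one step down the chain halves it. The least unserved demand is $4^{-r}$, as the product prices $2^{t-2r}$ confirm.

Now take one chain for each $r=1,\dots,m$. For a fixed charge of 1, a new facility supplies product 0 in one chain. For a fixed charge of 2, another supplies it in all chains. The greedy rule buys the $m$ dedicated facilities. Its ratio is $m/2=\Omega(\sqrt{|\mathcal I|})$, although all data are small integers. □

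## 3 An Approximation Algorithm

We first treat a version with targets. Given $\bar F>0$ and $\theta_0$, suppose that some feasible plan has $F\le\bar F$ and $G\le\theta_0$. We regard the second condition as ceiling $h=0$, with $\psi_{0v}=p_v$. The algorithm has three phases:

I. Divide the expansions into indivisible modules, and express each ceiling as a network flow condition.

II. Sample module sets from a fractional plan. Stop if a cheap sample satisfies every network.

III. Derive a valid inequality from the failed samples, adjust the fractional plan, and return to Phase II.

### 3.1 Phase I: Constructing modules and networks

Let $n_0=N|\mathcal I|$, $\eta=\bar F/n_0$ and $Z=5n_0$. Let $F_{iv}(X)=p_v(\alpha_{iv}X+\beta_{iv})$ for $X>0$, and $F_{iv}(0)=0$. For each pair $(i,v)$, put $X^{(-1)}=0$ and

$$X^{(t)}=\max\{X\in[0,U_{iv}]:F_{iv}(X)\le2^t\eta\},\qquad t=0,\dots,\lceil\log_2n_0\rceil.$$

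Module $t$ of this pair has size $X^{(t)}-X^{(t-1)}$ and cost $2^t$. Denote the set of all modules by $\mathcal A$ and their costs by $c_a$. Throughout, notation such as $c(A)$ means $\sum_{a\in A}c_a$.

A *network* has vertices $j$ with supplies $b_j$ of either sign, arcs $e=(i,j)$ with yields $\mu_e>0$ and costs $\delta_e\ge0$, and a ceiling $\theta$. Module $a$ contributes a supply vector $u_a\ge0$. A set $A\subseteq\mathcal A$ *satisfies* the network if some flow $f\ge0$ has $\sum_e\delta_ef_e\le\theta$ and

$$b_j+\sum_{a\in A}u_{aj}+\sum_{e\text{ into }j}\mu_ef_e-\sum_{e\text{ out of }j}f_e\ge0\qquad\text{for every vertex }j.$$

The network for ceiling $h$ has vertices $(i,v)$ with supply $X_{i0}$ and vertices $(j,v)$ with supply $-d_{jv}$. The arc from $(i,v)$ to $(j,v)$ has yield $\mu_{ij}$ and cost $\psi_{hv}\delta_{ijv}$. A module of the pair $(i,v)$ supplies its size at every $(i,v')$ with $v\in\mathcal P(v')$.

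**Lemma 3.1** *If a feasible plan meets both targets, then some module set of cost at most $Z$ satisfies all $k$ networks. Conversely, a set $A$ that satisfies all $k$ networks gives a feasible plan with $G\le\theta_0$ and $F\le\eta c(A)$.*

*Proof:* For each $(i,v)$, take modules $0,\dots,t$, where $t\ge0$ is least with $X_{iv}\le X^{(t)}$. Such a $t$ exists because $F_{iv}(X_{iv})\le n_0\eta$. If $t=0$, the cost is 1. Otherwise $F_{iv}(X_{iv})>2^{t-1}\eta$, and the cost is less than $4F_{iv}(X_{iv})/\eta$. The total is at most $5n_0$, and no capacity has decreased.

Conversely, let $X_{iv}$ be the total size of the chosen modules of $(i,v)$, and let $Y_{iv}$ indicate whether $X_{iv}>0$. If the largest chosen index is $t$, then $X_{iv}\le X^{(t)}$, so this expansion costs at most $2^t\eta$. The network flows give feasible allocations once surplus deliveries are removed. Choose a cheapest allocation at each node. Since $\psi\ge0$, this choice meets all ceilings simultaneously. □

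Phases II and III apply to any $k$ networks with common modules, positive integer module costs and a positive integer $Z$.

For a given network, define the arc slacks and the set of prices by

$$s_e(\pi)=\delta_e+\pi_i-\mu_e\pi_j\quad(e=(i,j)),\qquad P=\{\pi\ge0:s_e(\pi)\ge0\ \ \forall e\}.$$

Since $0\in P$, LP duality shows that $A$ satisfies the network if and only if

$$\theta+b\cdot\pi+\sum_{a\in A}u_a\cdot\pi\ge0\qquad\text{for all }\pi\in P.\tag{5}$$

**Lemma 3.2** *Let $\pi$ be the coordinatewise minimum, or maximum, of finitely many vectors $\pi^m$. Then $\min_ms_e(\pi^m)\le s_e(\pi)\le\max_ms_e(\pi^m)$. In particular, $P$ is closed under both operations.*

*Proof:* For the minimum, a vector attaining it at $i$ gives the lower bound, and one attaining it at $j$ gives the upper bound. For the maximum, exchange these roles. □

### 3.2 Phase II: Sampling module sets

Let $\nu$ be one more than the largest number of vertices in a network. Choose an integer $T\ge|\mathcal A|$, which controls the error probability, and set

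$$M=32k\nu T,\qquad\ell=\lceil20\ln(700k\nu)\rceil,\qquad L=4000\ell.$$

The algorithm maintains weights $y_a$, initially 1. In each round it computes

$$x_a=\frac{Zy_a}{c_a\,y(\mathcal A)},\qquad\lambda_a=\min\{1,Lx_a\}>0.$$

It draws independent sets $R_1,\dots,R_M$, each containing module $a$ independently with probability $\lambda_a$. A sample is *cheap* if its cost is at most $4LZ$.

If a cheap sample satisfies every network, the algorithm returns it. Otherwise it passes to Phase III with a network that is violated by at least $16\nu T$ samples. It gives up if there is no such network, or after $t_{\max}=\lceil6Z\ln|\mathcal A|\rceil+1$ rounds.

### 3.3 Phase III: Constructing a valid inequality

The prices that certify different failures can have very different magnitudes, so a plain average may reflect only one sample. The following variant of Forster's rescaling avoids this.

**Lemma 3.3** *Given $M'\ge16\nu T$ nonzero rational vectors $z_m$ of dimension at most $\nu$, one can compute in polynomial time a probability vector $\omega$ such that*

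$$\omega_m|f\cdot z_m|\le\frac1{2T}\sum_{m'}\omega_{m'}|f\cdot z_{m'}|\qquad\text{for all vectors }f\text{ and all }m.$$

*Proof:* After deleting redundant coordinates, we may assume that the $z_m$ span the space. Choose an integer $B\ge1$, polynomial in their encoding length, such that the nonzero eigenvalues of $\sum_{m\in Q}z_mz_m^\top$ lie in $[2^{-B},2^B]$ for every index set $Q$. Let $K=2BM'$.

Start with integers $t_m=0$, and define

$$H=\sum_m4^{-t_m}z_mz_m^\top,\qquad\tau_m=4^{-t_m}z_m^\top H^{-1}z_m.$$

While some $m$ has $t_m<K$ and $\tau_m>1/(4T)$, increase $t_m$ by one. This multiplies $\det H$ by $1-3\tau_m/4\le\exp(-3/(16T))$. The determinant never falls below $4^{-K\nu}$ times its initial value. Hence there are fewer than $8\nu TK$ steps, and at the end some $t_m$ is below $K/2$.

The sorted list of the numbers $t_1,\dots,t_{M'},K$ therefore has a gap of length at least $B$. Let $t^\circ<K$ be the lower end of this gap. Put $Q=\{m:t_m\le t^\circ\}$, and let $H_Q$ be the part of $H$ indexed by $Q$. For $f$ in the span of $\{z_m:m\in Q\}$,

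$$f^\top(H-H_Q)f\le4^{-t^\circ-B}2^B\|f\|^2\le f^\top H_Qf.$$

Write $\chi_m=2^{-t_m}|f\cdot z_m|$. For $m\in Q$, the Cauchy–Schwarz inequality gives

$$\chi_m^2\le\tau_mf^\top Hf\le\frac1{2T}\sum_{m'\in Q}\chi_{m'}^2.$$

Projection onto the span changes neither end of this inequality, so the resulting bound holds for every $f$. Applying it to the largest $\chi_m$ gives $\max_Q\chi_m\le\frac1{2T}\sum_Q\chi_m$. Take $\omega_m$ proportional to $2^{-t_m}$ on $Q$ and zero elsewhere. □

Fix the network chosen in Phase II. The modules outside $\mathcal A'=\{a:\lambda_a<1\}$ occur in every sample, so we absorb them into the supplies:

$$b'=b+\sum_{a\notin\mathcal A'}u_a,\qquad\Phi(\pi)=\theta+b'\cdot\pi.$$

The inequality is built in five steps.

**1. Average the failures.** For each sample $R_m$ that violates the network, solve an LP to find $\pi^m\in P$ violating (5). Apply Lemma 3.3 to the vectors $(1,\pi^m)$. Let $\mathbb E$ denote averaging over these samples with weights $\omega$. Write $\pi$ for the price vector of the sample, $\xi_a$ for the indicator that it contains $a$, and $\bar\pi=\mathbb E\pi$. Then

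$$0\le\sum_{a\in\mathcal A'}\mathbb E[\xi_a\,u_a\cdot\pi]<-\Phi(\bar\pi).\tag{6}$$

**2. Identify exceptional modules.** We call the following non-negative functions *statistics*: the constant 1, the slacks $s_e$, and

$$g_j^+=\max\{\pi_j-\bar\pi_j,0\},\qquad g_j^-=\max\{\bar\pi_j-\pi_j,0\}.$$

Since $\mathbb Eg_j^+=\mathbb Eg_j^-=\frac12\mathbb E|\pi_j-\bar\pi_j|$, Lemma 3.3 gives, for every statistic $g$ and every $m$,

$$\omega_mg(\pi^m)\le\mathbb Eg/T.\tag{7}$$

A module $a\in\mathcal A'$ is *exceptional for $g$* if

$$|\mathbb E[g\xi_a]-\lambda_a\mathbb Eg|>\lambda_a\mathbb Eg/10.$$

Let $B_0$ be the set of modules exceptional for the constant statistic. Call the other members of $\mathcal A'$ *regular*. For a vertex $j$, let $B_j$ be the set of regular modules exceptional for $g_j^+$ or $g_j^-$. For an arc $e=(i,j)$, let $B_e=B_i\cup B_j$.

**3. Assign prices to modules.** A regular module has $\mathbb E\xi_a\ge0.9\lambda_a>0$. Let $\mathbb E_a$ denote the average conditional on $\xi_a=1$, and set

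$$q^a=\mathbb E_a\big[\max\{\pi,\mathbb E_a\pi\}\big],$$

with the maximum taken coordinatewise.

**4. Perturb the average price.** Let $r$ range over all vertices and arcs, and define

$$
\begin{aligned}
g_j&=g_j^-,&\rho_j&=\tfrac14\mathbb Eg_j,&\partial_j\zeta&=\zeta_j,\\
g_e&=s_e,&\rho_e&=\mathbb Eg_e=s_e(\bar\pi),&\partial_e\zeta&=\zeta_i-\mu_e\zeta_j.
\end{aligned}
$$

Solve the feasible and bounded LP

$$\Lambda=\max\{-b'\cdot\zeta:|\partial_r\zeta|\le\rho_r\ \ \forall r\},$$

and let $\zeta^*$ be optimal. Its dual gives multipliers $\phi_r$ with

$$b'\cdot\zeta=\sum_r\phi_r\,\partial_r\zeta\quad\text{for all }\zeta,\qquad\Lambda=\sum_r|\phi_r|\rho_r.\tag{8}$$

Put $\sigma=\bar\pi+\zeta^*$ and $\Gamma=-\Phi(\sigma)=\Lambda-\Phi(\bar\pi)$. By (6), $\Gamma>0$.

**5. Form the inequality.** Set $w_a=0$ outside $\mathcal A'$ and $w_a=1$ on $B_0$. For regular $a$, set

$$w_a=\min\Big\{1,\ \frac1\Gamma\Big[u_a\cdot q^a+2\sum_{r:\,a\in B_r}|\phi_r|(\rho_r+\mathbb E_ag_r)\Big]\Big\}.\tag{9}$$

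Replace each $y_a$ by $y_a(1+w_a/c_a)$ and return to Phase II.

The maximum in Step 3 lifts $q^a$ above $\sigma$ at every vertex for which $a$ is not exceptional. This is part (c) of the next lemma.

**Lemma 3.4** *For every regular module $a$:*

*(a) $q^a\in P$, $q^a\le2\mathbb E_a\pi$, and $s_e(q^a)\le2\mathbb E_as_e$ for every arc $e$;*

*(b) $q^a_j\ge\bar\pi_j-\mathbb E_ag_j^-$ for every vertex $j$;*

*(c) $q^a_j\ge\bar\pi_j+\rho_j$ if $a\notin B_j$.*

*Proof:* Part (a) follows from the convexity of $P$, Lemma 3.2, and the fact that the larger of two non-negative numbers is at most their sum. Part (b) follows from $q^a\ge\mathbb E_a\pi$.

For (c), write $m^\pm=\mathbb E_ag_j^\pm$, so that $\mathbb E_a\pi_j-\bar\pi_j=m^+-m^-$. Since $a\notin B_0\cup B_j$, both $m^+$ and $m^-$ lie between $\frac9{11}\cdot4\rho_j$ and $\frac{11}9\cdot4\rho_j$, and hence in $[3\rho_j,5\rho_j]$. All reals $z,z'$ satisfy $\max\{z,z'\}\ge\max\{z,0\}+\min\{z',0\}$. Therefore

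$$q^a_j-\bar\pi_j\ge m^++\min\{m^+-m^-,0\}\ge\rho_j.\qquad\square$$

**Proposition 3.5** *Every set $A$ that satisfies the network has $w(A)\ge1$.*

*Proof:* We may assume that $w_a<1$ for all $a\in A$. Then every member of $A'=A\cap\mathcal A'$ is regular, and its coefficient is the second term in (9).

We have $\sigma\ge0$, because $\rho_j\le\mathbb Eg_j^-\le\bar\pi_j$. Also, $s_e(\sigma)\in[0,2\rho_e]$. Thus $\sigma\in P$. Let $\sigma^A$ be the coordinatewise minimum of $\sigma$ and the vectors $q^a$, $a\in A'$. It belongs to $P$ by Lemma 3.2. We claim that

$$|\partial_r(\sigma^A-\sigma)|\le2\sum_{a\in A\cap B_r}(\rho_r+\mathbb E_ag_r)\qquad\text{for every }r.\tag{10}$$

By Lemma 3.4(c), modules outside $B_r$ can be omitted from the minimum without changing the coordinates on which $\partial_r$ depends. This proves (10) when $A\cap B_r$ is empty. Suppose that it is not.

- For a vertex $j$, the difference $\sigma_j-\sigma_j^A\ge0$ is zero or equals $\sigma_j-q^a_j$ for some $a\in A\cap B_j$. By Lemma 3.4(b), the latter is at most $\rho_j+\mathbb E_ag_j$.
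- For an arc $e$, the left side of (10) is $|s_e(\sigma^A)-s_e(\sigma)|$. By Lemmas 3.2 and 3.4(a), both slacks lie between 0 and $2\max\{\rho_e,\max_{a\in A\cap B_e}\mathbb E_as_e\}$.

This proves the claim.

Adding the modules outside $\mathcal A'$ to $A$ preserves (5), because prices are non-negative. Apply (5) at $\sigma^A$, and use (8), (10) and $\sigma^A\le q^a$ for $a\in A'$:

$$
\begin{aligned}
0&\le\Phi(\sigma^A)+\sum_{a\in A'}u_a\cdot\sigma^A\\
&\le-\Gamma+\sum_r|\phi_r|\,|\partial_r(\sigma^A-\sigma)|+\sum_{a\in A'}u_a\cdot q^a\\
&\le-\Gamma+\Gamma w(A).\qquad\square
\end{aligned}
$$

## 4 Probabilistic Analysis

In this section the instance is arbitrary, and probabilities refer only to the sampling in Phase II. We show that the fractional plan $x$ violates the inequality of Phase III by a factor of two, and that this can happen in only polynomially many rounds.

Call the samples of a round *balanced* if

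$$\Big|\sum_m\omega'_m|R_m\cap C|-\lambda(C)\Big|\le\frac{\lambda(C)}{20}+\ell$$

for every $C\subseteq\mathcal A$ and every probability vector $\omega'$ with entries at most $1/T$. The condition is uniform, so it applies to sets and weights chosen after the samples are seen.

**Lemma 4.1** *The samples are balanced with probability at least $1-2\cdot4^{-T}$.*

*Proof:* Every admissible $\omega'$ is a mixture of uniform distributions on $T$-element index sets, so it suffices to treat these. Fix such an index set $Q$ and a set $C$. Then $D=\sum_{m\in Q}|R_m\cap C|$ is a sum of independent Bernoulli variables with mean $\bar D=T\lambda(C)$.

For $z=\pm1/20$, the expectation of $\exp(z(D-\bar D))$ is at most $\exp(z^2\bar D)$. Markov's inequality gives

$$\Pr\big[|D-\bar D|>\bar D/20+T\ell\big]\le2\exp(-T\ell/20)\le2(700k\nu)^{-T}.$$

There are at most $2^T$ choices of $C$ and $\binom MT\le(87k\nu)^T$ choices of $Q$. A union bound completes the proof. □

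**Proposition 4.2** *If the samples are balanced, the coefficients of Phase III satisfy $\sum_aw_ax_a\le1/2$.*

*Proof:* Let $g$ be a statistic with $\mathbb Eg>0$. By (7), the weights $\omega'_m=\omega_mg(\pi^m)/\mathbb Eg$, extended by zero to the other samples, are admissible. Hence, for every $C\subseteq\mathcal A$,

$$\Big|\sum_{a\in C}\mathbb E[g\xi_a]-\lambda(C)\mathbb Eg\Big|\le\Big(\frac{\lambda(C)}{20}+\ell\Big)\mathbb Eg.\tag{11}$$

If $\mathbb Eg=0$, then (11) is trivial and no module is exceptional for $g$.

Let $C$ consist of the modules that are exceptional for $g$ in one given direction. Then (11) gives $\lambda(C)/10\le\lambda(C)/20+\ell$, so $\lambda(C)\le20\ell$. Counting both directions, we obtain $\lambda(B_0)\le40\ell$, and $\lambda(B_r)\le160\ell$ for every vertex or arc $r$.

For regular $a$ and any non-negative function $g$, we have $\lambda_a\mathbb E_ag\le\frac{10}9\mathbb E[g\xi_a]$. Using (11) with $C=B_r$, and $\mathbb Eg_r\le4\rho_r$, we get

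$$\sum_{a\in B_r}\lambda_a(\rho_r+\mathbb E_ag_r)\le160\ell\rho_r+\tfrac{10}9\cdot169\ell\cdot4\rho_r\le912\ell\rho_r.$$

Similarly, Lemma 3.4(a) and (6) give

$$\sum_{a\text{ regular}}\lambda_a\,u_a\cdot q^a\le-\tfrac{20}9\Phi(\bar\pi).$$

Substitute these bounds in (9), and use (8) and $\Gamma=\Lambda-\Phi(\bar\pi)$:

$$\sum_a\lambda_aw_a\le40\ell+\frac{1824\ell\Lambda-\frac{20}9\Phi(\bar\pi)}{\Lambda-\Phi(\bar\pi)}\le1864\ell\le L/2.$$

Finally, $\lambda_a=Lx_a$ wherever $w_a>0$. □

**Proposition 4.3** *Suppose that a set $A^*$ with $c(A^*)\le Z$ satisfies all $k$ networks. With probability at least $1-3t_{\max}4^{-T}$, Phases II and III return a set of cost at most $4LZ$ that satisfies all of them. Their running time is polynomial in the input length, $Z$ and $T$.*

*Proof:* A sample has expected cost at most $LZ$, so it is cheap with probability at least $3/4$. By Hoeffding's inequality, at least $M/2$ samples are cheap, except with probability at most $\exp(-M/8)\le4^{-T}$. Together with Lemma 4.1, this shows that, with the stated probability, every round has balanced samples of which at least half are cheap.

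Consider such a round in which the algorithm does not return a set. Each cheap sample violates a network, so some network is violated by at least $M/(2k)=16\nu T$ samples, and Phase III is executed. By Proposition 4.2, the update multiplies $y(\mathcal A)$ by

$$1+\frac1Z\sum_aw_ax_a\le\exp(1/(2Z)).$$

Since $\ln(1+z)\ge z\ln2$ on $[0,1]$, Proposition 3.5 shows that $\sum_{a\in A^*}c_a\ln y_a$ increases by at least $\ln2$. After $t$ updates,

$$t\ln2\le\sum_{a\in A^*}c_a\ln y_a\le Z\ln y(\mathcal A)\le Z\ln|\mathcal A|+t/2.$$

Thus $t\le6Z\ln|\mathcal A|<t_{\max}$, and the algorithm returns a set before it gives up.

Each round solves polynomially many LPs and applies Lemma 3.3 once. Given the samples, $\lambda$ enters $w$ only through the sets $\mathcal A'$, $B_0$ and $B_r$. The encoding length of $w$ therefore has a polynomial bound independent of the round, and all numbers remain of polynomial length. □

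For (SCAP), $\nu=N(|\mathcal I|+|\mathcal J|)+1$, so $L=O(\log\Delta)$. Note that $L$ does not depend on $T$. We can now state the main results. In them, "with high probability" means with probability at least $1-\epsilon_0$ for any prescribed $\epsilon_0>0$, with running time polynomial in $\log(1/\epsilon_0)$.

**Theorem 4.4** *Suppose that* (SCAP) *has a feasible plan with $F\le\bar F$ and $G\le\theta_0$, where $\bar F>0$ and $\theta_0$ are given. In polynomial time and with high probability, the algorithm finds a feasible plan with*

$$G\le\theta_0,\qquad F\le20L\bar F=O(\log\Delta)\,\bar F.$$

*Proof:* Combine Lemma 3.1 and Proposition 4.3, noting that $Z=5N|\mathcal I|$ and $4LZ\eta=20L\bar F$. □

**Theorem 4.5** *Let $\kappa=40L+2=O(\log\Delta)$. There is a randomized polynomial-time algorithm that always returns a feasible plan for* (SCAP)*, and whose cost $z^H$ satisfies, with high probability,*

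$$z^H\le\min_{x\text{ feasible}}\{G(x)+\kappa F(x)\}.$$

*In particular, if an optimal plan has value $z^{IP}$ and investment cost $F^*$, then $z^H\le z^{IP}+(\kappa-1)F^*\le\kappa z^{IP}$.*

*Proof:* The minimum is a bounded mixed-integer linear program, so it has an optimal solution $x^\circ$ of polynomial encoding length. Hence $F(x^\circ)$ is zero or lies in $[2^{-B},2^B]$, for a computable integer $B$ bounded by a polynomial in the input length.

We generate several plans and return the cheapest feasible one. The first buys all available capacity, and the second buys all capacity with $\alpha_{iv}=\beta_{iv}=0$. Both use cheapest allocations. The first is always feasible. The second attains the bound if $F(x^\circ)=0$.

Every plan has $G\le\bar G=\sum_{v,i,j}p_v\delta_{ijv}d_{jv}/\mu_{ij}$. For each power of two $\bar F\in[2^{-B},2^B]$, call the algorithm of Theorem 4.4 with $\theta_0=\bar G$. If it succeeds, bisect on $\theta_0\in[0,\bar G]$, moving the upper end after a success and the lower end after a failure. Stop when the interval has length at most $\bar F$.

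There are polynomially many calls. With high probability, therefore, every call whose targets can be met succeeds. Consider the value with $F(x^\circ)\le\bar F\le2F(x^\circ)$. For this value, the lower end never exceeds $G(x^\circ)$. The last plan found thus has $G\le G(x^\circ)+\bar F$ and $F\le20L\bar F$, and its total cost is at most $G(x^\circ)+\kappa F(x^\circ)$. □

On a binary tree, $\log N$ is proportional to the horizon. If the objective is investment alone and a small probability of shortage is acceptable, the number of scenarios disappears from the ratio.

**Corollary 4.6** *Let $F^*$ be the least investment cost subject to (1)–(3) and to ceilings $G_v\le\theta_v$ at the individual nodes. For $\epsilon\in(0,1)$, one can find with high probability, in time polynomial in the input length and $1/\epsilon$, expansions satisfying (1) with*

$$F\le O\big(\log(n(|\mathcal I|+|\mathcal J|)/\epsilon)\big)\,F^*$$

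*that meet all demands and ceilings on scenarios of total probability at least $1-\epsilon$.*

*Proof:* Use one network for each tree node, so that $\nu=|\mathcal I|+|\mathcal J|+1$. Replace $k$ by $\lceil n/\epsilon\rceil$ in the definitions of $M$ and $\ell$. Accept a cheap sample if the nodes that it violates have $\sum p_v\le\epsilon$. This sum bounds the probability of the affected scenarios.

If $M/2$ cheap samples are rejected, then, since $\sum_vp_v=n$, some node is violated by at least $\epsilon M/(2n)\ge16\nu T$ samples. The rest of Proposition 4.3 is unchanged. Search over $\bar F$, and treat $F^*=0$, as in Theorem 4.5. □

## 5 Lower Bounds and Capacity Expansion of Processing Networks

We first show that the order of the ratio in Theorem 4.5 is optimal. Many products, many periods or many scenarios each suffice to force it.

**Proposition 5.1** *For some constant $c>0$, it is $\mathcal{NP}$-hard to approximate* (SCAP) *within $c\log\Delta$. This holds with unit yields and no ceilings in each of these cases: (a) one period; (b) one product and one scenario; (c) one product and two periods.*

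*Proof:* Set cover is $\mathcal{NP}$-hard to approximate within some constant times the logarithm of the instance size (Raz & Safra 1997, Dinur & Steurer 2014). Given an instance with $m$ elements, create one facility per set. It has no initial capacity, fixed charge 1 and no variable cost. Its expansion bound is $m$ in the first period and zero later.

In (a), each element is a product with unit demand, made at no cost by the sets containing it. In (b), each element is a period with unit demand. The allocation cost is 0 for sets containing the element and 1 for the others. In (c), each element is an equally likely second-period scenario with unit demand, and these costs are 0 and $m$. There is no first-period demand in (c).

A cover gives a plan whose cost is its size. Conversely, the opened facilities form a cover in (a). In (b) and (c), each element that they miss contributes 1 to the cost, which pays for an additional set. Finally, $\Delta$ is polynomial in the size of the set cover instance. □

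We next consider processing networks, the application that motivated Ahmed & Sahinidis (2003). A *recipe* consumes one or more inputs and produces one or more outputs in fixed positive proportions. Fix a finite list of recipes that includes the one-for-one transfer. An instance consists of chemicals with supplies or demands, operations that apply listed recipes to distinct chemicals, and modules that add supplies. Operations run at any non-negative level, and surplus may be discarded. The goal is a cheapest module set with which all demands can be met.

The negative results use Min-Rep. Its input gives collections $E_g$ of pairs of labels, and it asks for a smallest set of labels that contains a pair from every $E_g$. For every $\epsilon>0$, Min-Rep instances of size $m$ cannot be approximated in polynomial time within $2^{\log^{1-\epsilon}m}$ unless $\mathcal{NP}$ has quasi-polynomial algorithms (Kortsarz 2001). Even, Kortsarz & Slany (2005) proved a bound of this form for fixed-cost flows.

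**Theorem 5.2** *If every listed recipe has one input and one output, then instances with $m$ chemicals have a randomized polynomial-time $O(\log(m+1))$-approximation. For every other list, the problem is at least as hard to approximate as Min-Rep.*

*Proof:* In the first case, the instance is a network in the sense of Section 3.1, with zero arc costs and ceiling. Test whether the free modules suffice. If they do not, try powers of two $\bar F$, one of which lies between the optimum and twice the optimum. Replace each cost $c_a$ by $\lfloor c_a|\mathcal A|/\bar F\rfloor+1$ and apply Proposition 4.3 with $Z=2|\mathcal A|$. The returned set has original cost at most $8L\bar F$.

In the second case, create a chemical for each label, with an ample supply available only through a module of cost 1. Create a chemical $z_g$ with positive demand for each $g$. For each pair $\{a,a'\}\in E_g$, we add a device that can meet this demand if both labels are bought, and can deliver nothing otherwise.

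If some recipe has at least two inputs, use $a$ and $a'$ as inputs and $z_g$ as an output. Its other inputs are private chemicals in ample supply, and its other outputs are discarded.

Otherwise, some recipe has one input and at least two outputs. Apply it to private chemicals. Stock the input for exactly one unit of operation, and give two of the outputs demands equal to their production at that level. Add transfers from $a$ to the first of these outputs, from $a'$ to the second, and from the input to $z_g$. Set the demand for $z_g$ equal to the input stock. If either label is missing, the operation consumes the whole stock. If both are bought, the stock is free for $z_g$.

In both constructions, the feasible module sets are exactly the Min-Rep solutions. □

Inventory on a branching tree acts like a recipe with two outputs, because one stored unit is available in both successor scenarios. The absence of inventory from (SCAP) is therefore essential.

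**Proposition 5.3** *If products can be stored between periods at no cost,* (SCAP) *is at least as hard to approximate as Min-Rep, even with unit yields, two periods and two scenarios.*

*Proof:* Take two equally likely second-period scenarios. Each label is a facility with no initial capacity. Ample capacity can be bought for it, in the first period only, at a fixed charge of 1. Each $g$ is a product with unit demand in the first period only.

For each pair $\{a,a'\}\in E_g$, add a private product with demand 2 in the second period of both scenarios. Add also an existing, non-expandable facility of unit capacity that makes this product or $g$ at no cost. Facilities $a$ and $a'$ can make the private product as well. In the second period, this is free for $a$ in scenario 1 and for $a'$ in scenario 2. In all other cases it costs 4 per unit.

A Min-Rep solution gives a plan of the same cost. For one covered pair in each $E_g$, the existing facility makes $g$ in the first period and the private product in the second, and the labels supply the missing unit. For the other pairs, it makes the private product in both periods.

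Conversely, suppose that the opened labels contain no pair of $E_g$. Whatever amount a pair's facility diverts to $g$ must then be replaced at unit cost 4, either in the first period or in at least one scenario. These amounts sum to at least 1, so their expected cost is at least 2. This pays for both labels of a pair in $E_g$. Hence a plan of cost $z$ gives a Min-Rep solution of size at most $z$. □

## References

Ahmed, S. & Sahinidis, N. V. (2003). An approximation scheme for stochastic integer programs arising in capacity expansion. *Operations Research*, Vol. 51, pp. 461–471.

An, H.-C., Singh, M. & Svensson, O. (2017). LP-based algorithms for capacitated facility location. *SIAM Journal on Computing*, Vol. 46, pp. 272–306.

Bar-Ilan, J., Kortsarz, G. & Peleg, D. (2001). Generalized submodular cover problems and applications. *Theoretical Computer Science*, Vol. 250, pp. 179–200.

Brönnimann, H. & Goodrich, M. T. (1995). Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, Vol. 14, pp. 463–479.

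Byrka, J. & Srinivasan, A. (2018). Approximation algorithms for stochastic and risk-averse optimization. *SIAM Journal on Discrete Mathematics*, Vol. 32, pp. 44–63.

Carr, R. D., Fleischer, L. K., Leung, V. J. & Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of SODA*, pp. 106–115.

Chuzhoy, J. & Naor, J. (2006). Covering problems with hard capacities. *SIAM Journal on Computing*, Vol. 36, pp. 498–515.

Diakonikolas, I., Kane, D. M. & Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *Advances in Neural Information Processing Systems*, Vol. 34.

Dinur, I. & Steurer, D. (2014). Analytical approach to parallel repetition. *Proceedings of STOC*, pp. 624–633.

Dunagan, J. & Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, Vol. 68, pp. 335–373.

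Even, G., Kortsarz, G. & Slany, W. (2005). On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms*, Vol. 1, pp. 74–101.

Fleischer, L. (2010). Data center scheduling, generalized flows, and submodularity. *Proceedings of ANALCO*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, Vol. 65, pp. 612–625.

Huang, K. & Ahmed, S. (2009). The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research*, Vol. 57, pp. 893–904.

Kolliopoulos, S. G. & Young, N. E. (2005). Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, Vol. 71, pp. 495–505.

Kortsarz, G. (2001). On the hardness of approximating spanners. *Algorithmica*, Vol. 30, pp. 432–450.

Kortsarz, G. & Nutov, Z. (2012). Approximating source location and star survivable network problems. arXiv:1210.4728.

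Li, J. & Khuller, S. (2011). Generalized machine activation problems. *Proceedings of SODA*.

Raz, R. & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of STOC*, pp. 475–484.

Veinott, A. F., Jr. (1989). Representation of general and polyhedral subsemilattices and sublattices of product spaces. *Linear Algebra and its Applications*, Vol. 114/115, pp. 681–704.

Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, Vol. 2, pp. 385–393.

Yu, X. & Shen, S. (2024). On the value of risk-averse multistage stochastic programming in capacity planning. arXiv:2411.01370.
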